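\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\CV}{\widehat{\mathrm{CV}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\title{\bf Leave-One-Out Cross-Validation from Polylogarithmically Many Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Leave-one-out cross-validation estimates the risk of many high-dimensional estimators at the rate $n^{-1/2}$, but it takes $n$ fits. Cross-validation with few folds is biased, and the guarantees for analytic shortcuts rely on Gaussian features, smoothness or a fixed support. We give an unbiased estimate of the exact leave-one-out score whose mean squared error after $J\ge\log_2n$ fits is $O(\log^2n/(nJ))$, for every learning rule that satisfies a stability condition. A matching lower bound shows that, for black-box procedures, \emph{$\Theta(\log^2 n)$ fits are necessary and sufficient} to reach the rate $n^{-1/2}$. We verify the condition for strongly convex penalties under second moment assumptions. Using \emph{restricted strong convexity}, we also verify it for the Lasso, sparse logistic regression, the group Lasso and low-rank regression. For smooth losses and dimension $O(n)$, a single run of SVRG with $O(\log n)$ passes returns both the fit and its leave-one-out score, the latter with error $O(\sqrt{\log n/n})$.
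\end{abstract}

\section{Introduction}

This paper determines how often a model has to be refitted in order to compute its leave-one-out score to statistical precision. Let $z_1,\dots,z_n$ be independent samples, let $\theta_S$ be the model fitted on the samples indexed by $S$, and let $\ell$ be a test loss. The leave-one-out score \citep{stone} is
\begin{equation}\label{eq:lo}
\LO=\frac1n\sum_{i=1}^n\ell(\theta_{[n]\setminus\{i\}},z_i).
\end{equation}
Our main examples are regularized M-estimators. Here $z_i=(x_i,y_i)$ with $x_i\in\R^p$, and $\theta_S$ minimizes
\begin{equation}\label{eq:obj}
G_S(\theta)=F_S(\theta)+\Psi(\theta),\qquad F_S(\theta)=\frac1n\sum_{i\in S}f_i(\theta),\qquad f_i(\theta)=f(\ip{x_i}{\theta},y_i).
\end{equation}
The following instances will be covered.
\begin{itemize}
\item Support vector machines and quantile regression: $f$ is the hinge or pinball loss, and $\Psi$ is any strongly convex penalty.
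\item Elastic net: $f$ is the squared or logistic loss, and $\Psi(\theta)=\lambda\|\theta\|_1+\frac\sigma2\|\theta\|_2^2$.
\item Lasso and sparse logistic regression: the same losses, with $\Psi(\theta)=\lambda\|\theta\|_1$.
\item Group Lasso and low-rank regression: $\Psi$ is a multiple of a group norm or of the nuclear norm.
\end{itemize}
When the number of fitted parameters is comparable to $n$, the training error is not consistent for the risk. The score $\LO$ remains accurate to order $n^{-1/2}$ \citep{rzm,zou}.

The obstacle is its cost, and the familiar ways of saving fits lose this accuracy. Averaging $J\ll n$ random terms of \eqref{eq:lo} gives an error of order $J^{-1/2}$. Cross-validation with $V$ folds estimates the risk at the wrong sample size. For example, least squares with Gaussian features and unit noise has expected risk $1+p/(t-p-1)$ on $t$ samples. At $p=n/4$ the bias is therefore of order $1/V$, and $V$ must be of order $\sqrt n$. This has led to a large literature on approximating $\LO$ from derivatives of the objective. Those approximations require a large linear solve, and their accuracy in high dimensions depends on special structure \citep{rm,sb,nobel}.

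Can $\LO$ be computed to precision $n^{-1/2}$ at nearly the cost of one fit, for nonsmooth high-dimensional estimators and without a model for the features? We show that it can.

\subsubsection*{Contribution of the paper}

We hold out about $n/2,n/4,\dots,2,1$ points, in nested sets, and fit once for each set. Each fit serves as a control variate for the next. The later fits have few test points, but they differ little from their predecessors, and the two effects balance. This gives the following results.
\begin{enumerate}
\item The estimate is unbiased for $\LO$ on every data set. If deleting $k$ points changes the test loss by $O(k/n)$ in mean square, then $J\ge\log_2n$ fits give mean squared error $O(\log^2n/(nJ))$ (Theorem~\ref{thm:upper}).
\item This rate is optimal up to a constant among all adaptive procedures that refit on subsamples and observe losses, for $\log_2n\le J\le\sqrt n/2$ (Theorem~\ref{thm:lower}).
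\item The stability condition holds for the estimators listed above (Theorems~\ref{thm:lip} and~\ref{thm:rsc}). For Lipschitz losses and strongly convex penalties, second moments suffice. For the Lasso we need no incoherence or minimum signal condition, and the sparsity may be proportional to $n$.
\item For smooth losses and $p=O(n)$, each fit can be replaced by a single epoch of SVRG (Theorem~\ref{thm:svrg}). For the Lasso and the elastic net, the whole computation then takes time $O(np\log n)$.
\end{enumerate}

\subsubsection*{Related work}

Approximate leave-one-out replaces each refit by a Newton step. \citet{rm} prove its accuracy in the proportional regime for smooth losses and penalties with Gaussian features. \citet{auddy} treat the elastic net. \citet{bellec1,bellec2} develops a general analysis for Gaussian features and strongly convex problems, whose second part allows general convex penalties. \citet{sb} treat $\ell_1$ penalties under conditions that keep the support unchanged by every deletion. With classical linear algebra, the Newton steps cost of order $np\min(n,p)$, where $p$ can be replaced by the number of active variables. \citet{nobel} reduce this cost by randomization, and their target is the Newton approximation. In Gaussian linear models there are also risk estimates based on Stein's formula \citep{bellec0}. Our target is the exact score, and the estimate uses no derivatives of the fit.

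For exact computation, \citet{burn} follows the leave-one-out solution paths of the Lasso. \citet{joulani} cross-validate with logarithmic overhead when the learner can absorb new points incrementally. For \eqref{eq:obj}, absorbing even one point exactly is in general a new optimization problem.

Our estimate is a multilevel Monte Carlo method in the sense of \citet{giles}. Testing points before training on them is the idea of progressive validation \citep{blum}. The closest construction is the cram method of \citet{cram}, which also telescopes the performance of fits on growing samples. It refits after each of many equal batches, and its analysis requires the successive changes of the fit to be summable. In our setting the changes over $V$ equal batches can add up to order $\sqrt V$. A related recursion underlies the PAC-Bayes bounds of \citet{wu}. The telescoping identity is thus not new. Our contributions are the schedule that refines geometrically towards the full sample, the exact relation to $\LO$, the optimal number of fits, and the guarantees in high dimensions.

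Restricted strong convexity (RSC) is due to \citet{nrwy}. It gives linear convergence up to a statistical tolerance for gradient methods \citep{anw} and for SVRG \citep{qu}. We use their argument, in which a small objective gap yields an approximate cone condition and RSC then yields curvature. For the Lasso with sparsity $r$, their tolerance is of order $(r\log p/n)^2$, which exceeds the level $1/n$ that we need once $r\gg\sqrt n$. We remove it by showing that few coordinates are nearly active at the solution. Arguments of this kind appear in \citet{brt}, \citet{xz13} and \citet{mm}.

\section{Problem Setup and Notations}

Throughout, $n\ge4$, the samples $z_1,\dots,z_n$ are i.i.d., and $z$ is an independent copy. A \emph{learning rule} is a deterministic measurable map from training sets to models that ignores the order of the points. We write $\theta_t$, $F_t$ and $G_t$ when $S=[t]=\{1,\dots,t\}$. The risk of a model is $R(\theta)=\E_z\ell(\theta,z)$. Thus $R(\theta_n)$ is the random risk of the model that was actually fitted. The Euclidean norm is $\|\cdot\|$, and $\log$ is the natural logarithm.

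For M-estimators, $\theta_S$ is the minimizer of \eqref{eq:obj} of least norm, and $\ell(\theta,z)=\phi(\ip{x}{\theta},y)$. The factor $1/n$ in \eqref{eq:obj} does not change with $S$. Primes denote derivatives in the first argument.

\subsection{Stability}

\begin{definition}\label{def:stable}
A learning rule is \emph{$\beta$-stable}, for a given loss, distribution and $n$, if for all integers $n/2\le t\le t'\le n$,
\begin{equation}\label{eq:stable}
\E\,\ell(\theta_t,z)^2\le\beta^2,\qquad
\E\big(\ell(\theta_t,z)-\ell(\theta_{t'},z)\big)^2\le\beta^2\,\frac{t'-t}{n}.
\end{equation}
\end{definition}
One deletion may change a prediction by $n^{-1/2}$. This is the usual size when $p$ is proportional to $n$, and is much larger than the size $1/n$ found in fixed dimension. The definition also asks that $k$ deletions accumulate like a random walk, to $\sqrt{k/n}$.

\subsection{Assumptions on the losses and the data}

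The assumptions of this subsection and the next are used only from Theorem~\ref{thm:rsc} on. Fix $K\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line.

\begin{assumption}\label{as:data}
The variables $y$ and $\ip{x}{v}$, for every unit vector $v$, have sub-Gaussian norm at most $K$. The training loss satisfies $f\ge0$, $0\le f''\le1$ and $f(0,y)\le K(1+y^2)$. The test loss satisfies $|\phi(0,y)|\le K(1+y^2)$ and
\[
|\phi(u,y)-\phi(u',y)|\le K(1+|u|+|u'|+|y|)\,|u-u'|.
\]
\end{assumption}
The coordinates of $x$ may be dependent, and no model links $y$ to $x$. A nonnegative function with $f''\le 1$ satisfies $(f')^2\le2f$, so
\begin{equation}\label{eq:score}
|f'(u,y)|\le C(1+|u|+|y|).
\end{equation}

\subsection{Assumptions on the regularizer}

To treat three kinds of structure together, we identify $\R^p$ with a space of block-diagonal matrices whose blocks have prescribed shapes. Let $s_1(\theta)\ge s_2(\theta)\ge\cdots$ be the singular values, padded with zeros, and put
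\[
\psi(\theta)=\sum_js_j(\theta),\qquad \|\theta\|_{(r)}=\Big(\sum_{j\le r}s_j(\theta)^2\Big)^{1/2}.
\]
With $1\times1$ blocks, $\psi$ is the $\ell_1$ norm and the rank counts nonzero coordinates. With $q\times1$ blocks, $\psi$ is the group norm and the rank counts nonzero groups. With a single block, $\psi$ is the nuclear norm.

Given $r\ge1$, let $\cN$ be a $1/4$-net of the set of unit vectors of rank at most $r$, contained in that set. Let $H$ be any number with $H\ge\max\{r,\log n,\log|\cN|\}$.

\begin{assumption}\label{as:reg}
One of the following holds.
\begin{itemize}
\item[(a)] $\Psi$ is closed and $(1/K)$-strongly convex, $\Psi\ge\Psi(0)=0$, and $p\le Kn$.
\item[(b)] $\Psi=\lambda\psi$, $\E xx^T\succeq I/K$, and $f''(u,y)\ge e^{-|u|}/K$. There is a $\theta^*$ of rank at most $r$ with $\|\theta^*\|\le K$ such that
\[
\big\|\E f'(\ip{x}{\theta^*},y)\,x\big\|_{(r)}\le\frac{\lambda\sqrt r}{8},
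\qquad C_0\sqrt{\frac Hn}\le\lambda\sqrt r\le c_0 .
\]
\end{itemize}
\end{assumption}
The constants $C_0\ge1\ge c_0$ depend only on $K$ and are fixed in Appendix~\ref{app:rsc}. In case (b), the dimension enters only through $H$. The expected gradient vanishes if $\theta^*$ minimizes the population loss. The slack in that condition allows for approximate sparsity.

\section{Main Result}

We first state the algorithm and its guarantees for general learning rules, and then turn to M-estimators. The proofs are in Appendix~\ref{app:proofs}.

Let $L=\lfloor\log_2n\rfloor$. For $l=1,\dots,L$ define
\[
k_l=2^{L-l},\qquad t_l=n-k_l,\qquad B_l=\{t_l+1,\dots,t_{l+1}\},
\]
where $t_{L+1}=n$. Then $n/2\le t_1<\dots<t_L=n-1$. The blocks $B_l$ are disjoint, with $|B_l|=k_l/2$ for $l<L$ and $|B_L|=1$.

\begin{algorithm}[ht]
\caption{Chained cross-validation}\label{alg:chain}
\begin{algorithmic}
\STATE {\bfseries Input:} data $z_1,\dots,z_n$, number of repetitions $M$
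\FOR{$a=1$ {\bfseries to} $M$}
\STATE Relabel the data by a new uniformly random permutation
\FOR{$l=1$ {\bfseries to} $L$}
\STATE Fit $h_l$ on the first $t_l$ points
\STATE Let $d_l(\cdot)=\ell(h_l,\cdot)-\ell(h_{l-1},\cdot)$ if $l\ge2$, and $d_1(\cdot)=\ell(h_1,\cdot)$
\STATE $U_l=|B_l|^{-1}\sum_{i\in B_l}d_l(z_i)$
\ENDFOR
\STATE $W_a=U_1+\dots+U_L$
\ENDFOR
\STATE {\bfseries Output:} $\CV=(W_1+\dots+W_M)/M$
\end{algorithmic}
\end{algorithm}

\subsection{Results for general learning rules}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:chain} makes $ML$ fits. For every learning rule and every data set, its expectation over the permutations equals $\LO$. If the rule is $\beta$-stable, then
\[
\E(\CV-\LO)^2\le\frac{8\beta^2L}{nM},\qquad
\E\big(\CV-R(\theta_n)\big)^2\le\frac{\beta^2}{n}\Big(6+\frac{8L}{M}\Big).
\]
\end{theorem}

We draw three consequences.
\begin{enumerate}
\item At most $\log_2n$ fits give error $O(\sqrt{\log n/n})$. For comparison, \eqref{eq:stable} bounds the error of a single holdout set of size $k$ by $\beta(k^{-1/2}+\sqrt{k/n})$, which is at best of order $n^{-1/4}$.
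\item With $M=L$, the risk is estimated at the rate $n^{-1/2}$. If $M/L\to\infty$, then $\sqrt n(\CV-\LO)\to0$ in probability. Any limit theorem for $\LO$ at the scale $n^{-1/2}$ then holds for $\CV$ as well.
\item Given the data, $W_1,\dots,W_M$ are i.i.d.\ with mean $\LO$. For $M\ge2$, their sample variance divided by $M$ is an unbiased estimate of the mean squared distance to $\LO$, even if the rule is not stable.
\end{enumerate}

The logarithms cannot be removed. A \emph{$J$-fit procedure} chooses sets $S_1,\dots,S_J\subseteq[n]$ one after another, possibly at random and depending on what it has seen. After choosing $S$ it observes the $n$ losses $\ell(\theta_S,z_i)$, $i\in[n]$. It has no other access to the data, and it finally outputs a number $T$. This class contains Algorithm~\ref{alg:chain}, $V$-fold cross-validation, repeated holdout, and all extrapolations or bias corrections computed from their losses.

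\begin{theorem}\label{thm:lower}
Let $\beta>0$ and $J\ge1$. There are a learning rule, a loss, and three distributions for which the rule is $\beta$-stable, with the following property. For every $J$-fit procedure, one of the distributions gives
\[
\E\big(T-R(\theta_n)\big)^2\ge\frac{\beta^2}{64\,n}\Big(1+\frac{\log^2n}{J}\Big).
\]
If $J\le\sqrt n/2$, one of them gives
\[
\E(T-\LO)^2\ge\frac{\beta^2\log^2n}{512\,nJ}.
\]
\end{theorem}

Take $M=\lfloor J/L\rfloor$ in Theorem~\ref{thm:upper}. For $\log_2n\le J\le\sqrt n/2$, the minimax mean squared errors of $J$-fit procedures over $\beta$-stable problems are then
\[
\Theta\Big(\frac{\beta^2\log^2n}{nJ}\Big)\ \text{ for }\LO,
\qquad
\Theta\Big(\frac{\beta^2}{n}+\frac{\beta^2\log^2n}{nJ}\Big)\ \text{ for }R(\theta_n).
\]
The lower bound concerns the whole class of stable rules. It does not exclude cheaper formulas for a particular estimator.

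\subsection{Results for M-estimators}

Our first stability result needs no differentiability and no tail conditions.

\begin{theorem}\label{thm:lip}
Let $f(\cdot,y)$ be convex and $1$-Lipschitz, and let $\phi(\cdot,y)$ be $1$-Lipschitz with $\E\phi(0,y)^2\le1$. Let $\Psi$ be closed, $\sigma$-strongly convex and minimized at $0$. If $\E xx^T\preceq I$ and $\E\|x\|^2\le\gamma n$, then the M-estimator is $\beta$-stable with
\[
\beta^2=2+2(\gamma+1)/\sigma^2.
\]
\end{theorem}

One may always take $\gamma=p/n$. The theorem covers the hinge, pinball, Huber and logistic losses, with a ridge term added to any norm penalty or to any closed convex constraint containing $0$. The next result includes the squared loss, and its case (b) drops strong convexity.

\begin{theorem}\label{thm:rsc}
Under Assumptions~\ref{as:data} and~\ref{as:reg}, the M-estimator is $\beta$-stable with $\beta$ depending only on $K$.
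\end{theorem}

The fits need not be exact. Level $l$ tolerates an objective gap of order $k_l/n$, and the previous level already has that accuracy up to a constant factor. One epoch of a linearly convergent method therefore suffices. Algorithm~\ref{alg:svrg} uses proximal SVRG \citep{jz,xz14}. Growing the training set during a variance-reduced run has been used before to speed up training \citep{dlh}.

\begin{algorithm}[ht]
\caption{Computing $h_l$ by warm-started SVRG}\label{alg:svrg}
\begin{algorithmic}
\STATE {\bfseries Input:} $t=t_l$, previous fit $h_{l-1}$ (with $h_0=0$), step size $\eta$, epoch length $N$, number of epochs $Q$
\STATE Let $\tilde\theta$ be whichever of $h_{l-1}$ and $0$ has the smaller value of $G_t$
\FOR{each of $Q$ epochs}
\STATE Set $w_0=\tilde\theta$ and compute $\nabla F_t(\tilde\theta)$
\FOR{$j=1$ {\bfseries to} $N$}
\STATE Draw $i$ uniformly from $[t]$
\STATE $w_j=\mathrm{prox}_{\eta\Psi}\big(w_{j-1}-\eta\big[\tfrac tn(\nabla f_i(w_{j-1})-\nabla f_i(\tilde\theta))+\nabla F_t(\tilde\theta)\big]\big)$
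\ENDFOR
\STATE Replace $\tilde\theta$ by $\bar w=\frac1N\sum_{j=1}^Nw_j$ if this lowers $G_t$
\ENDFOR
\STATE {\bfseries Output:} $h_l=\tilde\theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:svrg}
Let Assumptions~\ref{as:data} and~\ref{as:reg} hold, with $p\le Kn$. Run Algorithm~\ref{alg:chain} with the fits computed by Algorithm~\ref{alg:svrg}, where $\eta=c/n$ and $N=\lceil Cn\rceil$ for suitable constants.
\begin{itemize}
\item[(i)] With $M=Q=1$, it makes $O(n\log n)$ evaluations of component gradients and proximal maps, and
\[
\E(\CV-\LO)^2+\E\big(\CV-R(\theta_n)\big)^2\le\frac{C\log n}{n},\qquad \E\|h_L-\theta_n\|^2\le\frac Cn .
\]
\item[(ii)] With $Q=\lceil\log_2n\rceil$ and $M\le n$, it makes $O(Mn\log^2n)$ evaluations, and
\[
\E(\CV-\LO)^2\le\frac{C\log n}{nM}.
\]
\end{itemize}
\end{theorem}

Here $\LO$ and $\theta_n$ still refer to the exact minimizers. The cost in (i) has the same order as the usual SVRG bound for one fit to accuracy $1/n$. We now specialize to particular models.

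\subsubsection{Sparse linear and logistic regression}

In the two corollaries, $f=\phi$ is either the squared loss $\frac12(u-y)^2$, or the logistic loss $\log(1+e^{-yu})$ with $y\in\{\pm1\}$. The data are sub-Gaussian as in Assumption~\ref{as:data}, and $\E xx^T\succeq I/K$. The risk $R$ has a minimizer $\theta^*$ with $\|\theta^*\|\le K$.

\begin{corollary}\label{cor:lasso}
Let $\Psi=\lambda\|\cdot\|_1$. Suppose that $\theta^*$ has at most $r\le p$ nonzero coordinates and
\[
C\sqrt{\frac{r\log(ep/r)+\log n}{n}}\le\lambda\sqrt r\le c .
\]
For $0<\varepsilon\le1$, Algorithm~\ref{alg:chain} achieves $\E(\CV-\LO)^2\le\varepsilon^2/n$ and $\E(\CV-R(\theta_n))^2=O(1/n)$ with $O(\varepsilon^{-2}\log^2n)$ fits. If $p\le Kn$, both mean squared errors can be made $O(\log n/n)$ in time $O(np\log n)$, and $O(1/n)$ in time $O(np\log^3n)$.
\end{corollary}

The range of $\lambda$ is nonempty as soon as $r\log(ep/r)+\log n$ is a small multiple of $n$. This includes $p\gg n$, and also the regime where $r$, $n$ and $p$ are proportional. The support of the fit is allowed to change with every deletion.

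\subsubsection{Group sparsity and low rank}

\begin{corollary}\label{cor:group}
Let $\Psi$ be $\lambda$ times the group norm with $n_g$ groups of size $q$, and let $\theta^*$ have at most $r\le n_g$ nonzero groups. Then Corollary~\ref{cor:lasso} holds with $r\log(ep/r)$ replaced by $r(q+\log(en_g/r))$.

Let $\Psi$ be $\lambda$ times the nuclear norm on $p_1\times p_2$ matrices, and let $\theta^*$ have rank at most $r$. Then the statement about the number of fits holds with $r\log(ep/r)$ replaced by $r(p_1+p_2)$.
\end{corollary}

\section{Conclusion and future work}

For stable learning rules, the black-box cost of leave-one-out accuracy is $\Theta(\log^2n)$ fits. The required stability follows from strong convexity or from its restricted form. For smooth losses in dimension $O(n)$, nearly the same accuracy comes out of a single training run.

Our stability theorems do not cover discontinuous test losses such as the misclassification error, nor the Lasso with $\lambda$ below the range in Corollary~\ref{cor:lasso}. The estimate is still unbiased for $\LO$ in those cases, but we do not bound its variance.

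\appendix
\section{Proofs}\label{app:proofs}

\subsection{General learning rules}

The first lemma is stated for arbitrary models $h_l$, so that it also applies to inexact fits.

\begin{lemma}\label{lem:mart}
Suppose that each $h_l$ is a function of $z_1,\dots,z_{t_l}$ and of a random seed independent of the data, and that $\E\,\ell(h_l,z)^2<\infty$. Define $d_l$ and $U_l$ as in Algorithm~\ref{alg:chain}, and let $W=\sum_lU_l$. Then
\[
\E\big(W-R(h_L)\big)^2\le\sum_{l=1}^L\frac{\E\,d_l(z)^2}{|B_l|}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal F_l$ be generated by the seed and $z_1,\dots,z_{t_l}$. Given $\mathcal F_l$, the function $d_l$ is fixed and the points of $B_l$ are i.i.d.\ copies of $z$. Hence $\E[U_1\mid\mathcal F_1]=R(h_1)$ and $\E[U_l\mid\mathcal F_l]=R(h_l)-R(h_{l-1})$ for $l\ge2$. Summing,
\[
W-R(h_L)=\sum_{l=1}^L\big(U_l-\E[U_l\mid\mathcal F_l]\big).
\]
Since $U_l$ is $\mathcal F_{l+1}$-measurable, the summands are orthogonal. The $l$-th has second moment at most $\E\,d_l(z)^2/|B_l|$.
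\end{proof}

The next lemma uses a standard covariance argument; see, for example, \citet{bkz}.

\begin{lemma}\label{lem:lo}
A $\beta$-stable rule satisfies $\E(\LO-R(\theta_n))^2\le6\beta^2/n$.
\end{lemma}
\begin{proof}
Write $\theta_{-i}$ and $\theta_{-ij}$ for the fits without the indicated points. For $i\neq j$ put
\[
e_i=\ell(\theta_{-i},z_i)-R(\theta_{-i}),\qquad e_{ij}=\ell(\theta_{-ij},z_i)-R(\theta_{-ij}).
\]
Both have mean zero over $z_i$ when the other points are fixed, and $e_{ij}$ does not depend on $z_j$. Therefore $\E e_{ij}e_j=\E e_ie_{ji}=\E e_{ij}e_{ji}=0$. By Cauchy--Schwarz and \eqref{eq:stable},
\[
\E e_ie_j=\E(e_i-e_{ij})(e_j-e_{ji})\le\beta^2/n .
\]
Together with $\E e_i^2\le\beta^2$, this gives $\E(\frac1n\sum_ie_i)^2\le2\beta^2/n$. Jensen's inequality and \eqref{eq:stable} give $\E(\frac1n\sum_iR(\theta_{-i})-R(\theta_n))^2\le\beta^2/n$. The claim follows because $(\sqrt2+1)^2<6$.
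\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix the data. For $t<n$, let $A_t$ be the average of $\ell(\theta_S,z_i)$ over all pairs with $|S|=t$ and $i\notin S$. If $\pi$ is a uniform permutation and $j>t$, then $(\pi([t]),\pi(j))$ is uniform over these pairs. So $U_1$ has mean $A_{t_1}$, and $U_l$ has mean $A_{t_l}-A_{t_{l-1}}$ for $l\ge2$. The sum of the means is $A_{n-1}=\LO$.

Now let the data be random. After an independent permutation they are still i.i.d., so Lemma~\ref{lem:mart} applies to each repetition. We have $|B_1|=2^{L-2}>n/8$, and $t_l-t_{l-1}=k_l$ for $2\le l\le L$. By \eqref{eq:stable},
\[
\E\big(W_1-R(h_L)\big)^2\le\frac{\beta^2}{n}\big(8+2(L-2)+1\big),\qquad
\E\big(R(h_L)-R(\theta_n)\big)^2\le\frac{\beta^2}{n}.
\]
Since $(\sqrt{2L+5}+1)^2\le8L$ for $L\ge2$, it follows that $\E(W_1-R(\theta_n))^2\le8L\beta^2/n$.

The risk $R(\theta_n)$ is a function of the data, and $\LO$ is the conditional mean of $W_1$ given the data. Hence $\E(W_1-\LO)^2\le8L\beta^2/n$. The repetitions are conditionally independent, which gives the first bound. The second follows from Lemma~\ref{lem:lo} and the identity
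\[
\E\big(\CV-R(\theta_n)\big)^2=\E(\CV-\LO)^2+\E\big(\LO-R(\theta_n)\big)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat $\beta^2=2$. The general case follows by rescaling the loss.

\emph{The instance.} Under $P_\mu$, a sample is a vector $z=(z^{(1)},\dots,z^{(n)})$ with independent coordinates $z^{(k)}\sim N(\mu_k,1/n)$. The model $\theta_S$ is the training set itself. Its loss is $0$ at its training points, and at any other point it is
\[
\ell(\theta_S,z)=\sum_{k=\max\{1,\,n-|S|\}}^nz^{(k)}.
\]
A sum of $j$ coordinates of $z$ has second moment at most $j(1/n+\|\mu\|^2)$. Almost surely all samples are distinct, so the rule is $\sqrt2$-stable whenever $\|\mu\|^2\le1/n$. Moreover,
\[
R(\theta_n)=\sum_{k=1}^n\mu_k,\qquad \LO=\frac1n\sum_{i=1}^n\sum_{k=1}^nz_i^{(k)}.
\]
The three distributions have $\mu_k=0$, $\mu_k=\delta/k$ with $\delta^2=1/(2nJ)$, and $\mu_k=n^{-3/2}$. We call them $P_0$, $P_1$ and $P_2$. All three satisfy $\|\mu\|^2\le1/n$.

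\emph{Information per fit.} We give the procedure extra information. When it leaves out $k\ge1$ points, we reveal $z_i^{(k')}$ for every omitted $i$ and every $k'\ge k$. These values determine the observed losses. A fit on all points reveals nothing. Let the transcript consist of the procedure's seed and all revealed values. Each set is chosen as a function of the transcript so far. By induction, conditionally on the transcript, the unrevealed coordinates remain independent with their original laws.

A fit that leaves out $k$ points adds at most
\[
k\sum_{k'\ge k}\frac{n\delta^2}{2k'^2}\le n\delta^2=\frac1{2J}
\]
to the Kullback--Leibler divergence between the transcripts under $P_0$ and $P_1$. By the chain rule, the total is at most $1/2$. Between $P_0$ and $P_2$, even the complete data have divergence $n^2\cdot n\cdot n^{-3}/2=1/2$. In both cases Pinsker's inequality bounds the total variation distance by $1/2$.

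\emph{Two-point bound.} Let $Z$ be the target. Suppose that its conditional means $m$ and $m'$ under two of these distributions differ by at least $\omega$ for every transcript. Then $(T-m)^2+(T-m')^2\ge\omega^2/2$. Integrate this against the minimum of the two transcript laws, which has mass at least $1/2$. By Jensen's inequality, one of the two distributions has $\E(T-Z)^2\ge\omega^2/8$.

For $Z=R(\theta_n)$, the pair $P_0,P_1$ allows $\omega=\delta\log n$, and the pair $P_0,P_2$ allows $\omega=n^{-1/2}$. The resulting bounds are $\log^2n/(16nJ)$ and $1/(8n)$. Their maximum is at least $(1+\log^2n/J)/(32n)$, which is the first claim.

For $Z=\LO$, let $N_k$ be the number of points whose $k$-th coordinate has been revealed. Only fits that omit at most $k$ points reveal this coordinate. Thus $N_k\le Jk\le n/2$ for $k\le\sqrt n$. The conditional means under $P_1$ and $P_0$ differ by
\[
\frac1n\sum_{k=1}^n(n-N_k)\frac\delta k\ge\frac\delta2\sum_{k\le\sqrt n}\frac1k\ge\frac{\delta\log n}{4}.
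\]
This gives the bound $\log^2n/(256nJ)$, which is the second claim.
\end{proof}

\subsection{Strongly convex penalties}

For $t<t'$ and $u\in\R^p$ define
\[
g_{t,t'}(u)=\frac1n\sum_{i=t+1}^{t'}f'(\ip{x_i}{u},y_i)\,x_i ,
\]
using right derivatives where $f$ is not differentiable. Convexity of $f$ gives, for all $u$ and $\theta$ in the domain of $\Psi$,
\begin{equation}\label{eq:add}
G_{t'}(u)-G_{t'}(\theta)\le G_t(u)-G_t(\theta)+\ip{g_{t,t'}(u)}{u-\theta}.
\end{equation}
For fixed $u$, put $\zeta=f'(\ip{x}{u},y)x$ and $k=t'-t$. Independence gives
\begin{equation}\label{eq:gsecond}
\E\|g_{t,t'}(u)\|^2\le\frac{k\,\E\|\zeta\|^2+k^2\|\E\zeta\|^2}{n^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
We apply the stability argument of \citet{be} to a block of points. Let $0\le t<t'\le n$ and $\Delta=\theta_t-\theta_{t'}$. Take $u=\theta_t$ and $\theta=\theta_{t'}$ in \eqref{eq:add}. Strong convexity of both objectives gives $\sigma\|\Delta\|^2\le\ip{g_{t,t'}(\theta_t)}{\Delta}$, and hence
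\begin{equation}\label{eq:sc}
\|\theta_t-\theta_{t'}\|\le\|g_{t,t'}(\theta_t)\|/\sigma .
\end{equation}
The fit $\theta_t$ is independent of $z_{t+1},\dots,z_{t'}$, so \eqref{eq:gsecond} applies conditionally on it. Here $\E\|\zeta\|^2\le\gamma n$ and $\|\E\zeta\|\le\sup_{\|v\|=1}\E|\ip{x}{v}|\le1$. Thus
\[
\E\big(\ell(\theta_t,z)-\ell(\theta_{t'},z)\big)^2\le\E\|\Delta\|^2\le\frac{\gamma+1}{\sigma^2}\cdot\frac{t'-t}{n}.
\]
The fit on the empty set is $0$. The case $t=0$ therefore also gives $\E\,\ell(\theta_{t'},z)^2\le2+2(\gamma+1)/\sigma^2$.
\end{proof}

\subsection{Stability under restricted strong convexity}\label{app:rsc}

From now on Assumptions~\ref{as:data} and~\ref{as:reg} hold, and $t,t'$ are integers in $[n/2,n]$. The first two lemmas concern case (b). Define
\[
\cC=\{\Delta:\lambda\psi(\Delta)\le\|\Delta\|\},\qquad
D_t(\theta',\theta)=F_t(\theta')-F_t(\theta)-\ip{\nabla F_t(\theta)}{\theta'-\theta}\ge0 .
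\]
The set $\cC$ is closed under scaling and contains every element of rank at most $\lambda^{-2}$, including $\theta^*$. We use three elementary inequalities, valid for all $g$ and $v$:
\begin{align}
|\ip{g}{v}|&\le\|g\|_{(r)}\big(\|v\|+\psi(v)/\sqrt r\big),\label{eq:dual}\\
\|g\|_{(r)}&\le2\max_{v'\in\cN}\ip{g}{v'},\label{eq:net}\\
\psi(\theta^*)-\psi(\theta^*+v)&\le2\sqrt r\,\|v\|-\psi(v).\label{eq:decomp}
\end{align}
For \eqref{eq:dual}, split $g$ into its top $r$ singular components and a remainder, whose operator norm is at most $\|g\|_{(r)}/\sqrt r$. For \eqref{eq:net}, note that $\|g\|_{(r)}$ is the maximum of $\ip{g}{v}$ over unit $v$ of rank at most $r$. Passing to the net loses at most $\|g\|_{(2r)}/4\le\|g\|_{(r)}/2$. Finally, \eqref{eq:decomp} follows from Mirsky's inequality $\psi(\theta^*+v)\ge\sum_j|s_j(\theta^*)-s_j(v)|$.

We also use the matrix deviation inequality \citep{lmpv}. Let $A$ have $k$ independent isotropic rows of sub-Gaussian norm at most $\kappa$, and let $\mathcal V$ be a bounded symmetric set. With probability at least $1-2e^{-u^2}$,
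\begin{equation}\label{eq:mdi}
\sup_{v\in\mathcal V}\big|\|Av\|-\sqrt k\|v\|\big|\le C\kappa^2\Big(\E\sup_{v\in\mathcal V}\ip{g}{v}+u\sup_{v\in\mathcal V}\|v\|\Big),
\end{equation}
where $g$ is a standard Gaussian vector. The expectation on the right is the Gaussian width of $\mathcal V$.

\begin{lemma}\label{lem:event}
In case (b), suppose that $C_0$ is large enough. There are constants $\sigma\le1/2$ and $\Lambda\ge1$, depending only on $K$ and not on $c_0$, such that the following hold for all $t$ with probability at least $1-Cn^{-10}$:
\begin{align}
&\frac1n\sum_{i=1}^n\ip{x_i}{\Delta}^2\le\Lambda\|\Delta\|^2&&\text{for all }\Delta\in\cC,\label{eq:rsm}\\
&D_t(\theta^*+w+\Delta,\theta^*+w)\ge\frac\sigma2\|\Delta\|^2&&\text{for all }w,\Delta\in\cC\text{ of norm at most }1,\label{eq:rsc}\\
&\|\nabla F_t(\theta^*)\|_{(r)}\le\lambda\sqrt r/4.\label{eq:noise}
\end{align}
\end{lemma}
\begin{proof}
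By \eqref{eq:dual}, \eqref{eq:net} and $\lambda\sqrt r\le1$, the set of unit vectors in $\cC$ has Gaussian width at most $4\sqrt{2H}/(\lambda\sqrt r)\le6\sqrt n/C_0$. Let $\Sigma=\E xx^T$, so that $I/K\preceq\Sigma\preceq CI$. Multiplying this set by $\Sigma^{1/2}$ increases its width by a factor of at most $C$, by the Sudakov--Fernique inequality.

Fix $S\subseteq[n]$ with $|S|\ge n/4$. Apply \eqref{eq:mdi} to the multiplied set and the rows $\Sigma^{-1/2}x_i$, $i\in S$, with $u=c_1\sqrt n$. For small $c_1$ and large $C_0$, its right side is at most $\frac14\sqrt{n/K}$. Hence, with probability at least $1-2e^{-c_1^2n}$,
\begin{equation}\label{eq:iso}
\frac{\|\Delta\|^2}{16K}\le\frac1n\sum_{i\in S}\ip{x_i}{\Delta}^2\le\Lambda\|\Delta\|^2\qquad\text{for all }\Delta\in\cC .
\end{equation}
Choose $\alpha\in(0,1/4]$ so that $[n]$ has at most $e^{c_1^2n/2}$ subsets of size at most $\alpha n$. By a union bound, with probability at least $1-2ne^{-c_1^2n/2}$, inequality \eqref{eq:iso} holds for every $S$ obtained from some $[t]$ by deleting at most $\alpha n$ indices. This includes \eqref{eq:rsm}.

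Take $w$ and $\Delta$ as in \eqref{eq:rsc}, and let $\tau=(K+2)\sqrt{\Lambda/\alpha}$. By \eqref{eq:rsm} and Markov's inequality, at most $\alpha n$ indices satisfy
\[
|\ip{x_i}{\theta^*}|+|\ip{x_i}{w}|+|\ip{x_i}{\Delta}|>\tau .
\]
For every other index, $f''\ge e^{-\tau}/K$ along the segment from $\theta^*+w$ to $\theta^*+w+\Delta$. The exceptional indices contribute nonnegative terms to $D_t$. So \eqref{eq:iso} gives \eqref{eq:rsc} with $\sigma=e^{-\tau}/(16K^2)$.

For $v\in\cN$, the variable $f'(\ip{x}{\theta^*},y)\ip{x}{v}$ has sub-exponential norm at most $C$, by \eqref{eq:score}. Also $H\le n$. Apply Bernstein's inequality with failure probability $2e^{-12H}$, take a union bound over $v$ and $t$, and use \eqref{eq:net}. With probability at least $1-2n^{-10}$,
\[
\|\nabla F_t(\theta^*)-\E\nabla F_t(\theta^*)\|_{(r)}\le C\sqrt{H/n}\le\lambda\sqrt r/8
\]
for all $t$, if $C_0$ is large. The assumption on the expected gradient now gives \eqref{eq:noise}.
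\end{proof}

We next show that the objective grows quadratically near its minimizer, with no tolerance term. The last step is the cone argument of \citet{anw} and \citet{qu}, centered at $\theta_t$ instead of $\theta^*$.

\begin{lemma}\label{lem:growth}
Let $m=\lceil(18\Lambda/\sigma)^2r\rceil$, and let $c_0$ be so small that $9c_0\le\sigma$ and $\lambda\sqrt{2m}\le1/2$. On the event of Lemma~\ref{lem:event}, each $\theta_t$ has rank less than $m$ and satisfies $\|\theta_t-\theta^*\|\le1/2$. Moreover, for all $\theta$,
\begin{equation}\label{eq:growth}
G_t(\theta)-G_t(\theta_t)\ge\frac\sigma2\min\{\|\theta-\theta_t\|^2,\|\theta-\theta_t\|\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $w=\theta_t-\theta^*$. From $G_t(\theta_t)\le G_t(\theta^*)$, together with \eqref{eq:dual}, \eqref{eq:decomp} and \eqref{eq:noise},
\[
0\le D_t(\theta_t,\theta^*)\le\tfrac94\lambda\sqrt r\,\|w\|-\tfrac34\lambda\psi(w).
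\]
So $\psi(w)\le3\sqrt r\|w\|$, and $w\in\cC$. By \eqref{eq:rsc} and convexity, $D_t(\theta_t,\theta^*)\ge\frac\sigma2\min\{\|w\|^2,\|w\|\}$. Since $\frac94\lambda\sqrt r\le\sigma/4$, we obtain
\[
\|w\|\le\frac{9\lambda\sqrt r}{2\sigma}\le\frac12 .
\]

Every unit $v$ of rank at most $m$ lies in $\cC$. By $f''\le1$, Cauchy--Schwarz and \eqref{eq:rsm}, it satisfies $\ip{\nabla F_t(\theta_t)-\nabla F_t(\theta^*)}{v}\le\Lambda\|w\|$. Using $\|\cdot\|_{(m)}\le\sqrt{m/r}\,\|\cdot\|_{(r)}$, we get
\[
\|\nabla F_t(\theta_t)\|_{(m)}\le\frac{\lambda\sqrt m}{4}+\Lambda\|w\|\le\frac{\lambda\sqrt m}{2}.
\]
Hence $s_m(\nabla F_t(\theta_t))\le\lambda/2$. Optimality of $\theta_t$ gives $s_1(\nabla F_t(\theta_t))\le\lambda$ and $\ip{\nabla F_t(\theta_t)}{\theta_t}=-\lambda\psi(\theta_t)$. By von Neumann's trace inequality, for every $\theta$,
\begin{equation}\label{eq:tail}
\begin{split}
G_t(\theta)-G_t(\theta_t)&=D_t(\theta,\theta_t)+\lambda\psi(\theta)+\ip{\nabla F_t(\theta_t)}{\theta}\\
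&\ge D_t(\theta,\theta_t)+\frac\lambda2\sum_{j\ge m}s_j(\theta).
\end{split}
\end{equation}
Taking $\theta=\theta_t$ shows that $\theta_t$ has rank less than $m$.

Now let $\Delta=\theta-\theta_t$ have norm at most $1$, and let $\epsilon=G_t(\theta)-G_t(\theta_t)$. Weyl's inequality gives $s_{j+m-1}(\Delta)\le s_j(\theta)$. So \eqref{eq:tail} implies
\[
\lambda\psi(\Delta)\le\lambda\sqrt{2m}\,\|\Delta\|+2\epsilon\le\tfrac12\|\Delta\|+2\epsilon .
\]
If $\epsilon\le\|\Delta\|/4$, then $\Delta\in\cC$, and \eqref{eq:rsc} and \eqref{eq:tail} give $\epsilon\ge\frac\sigma2\|\Delta\|^2$. Otherwise $\epsilon>\|\Delta\|/4\ge\frac\sigma2\|\Delta\|^2$. This proves \eqref{eq:growth} for $\|\Delta\|\le1$. Convexity extends it to larger $\Delta$.
\end{proof}

We now treat cases (a) and (b) together. Let $\Theta_t=\{\theta:G_t(\theta)\le G_t(0)\}$. This set contains $\theta_t$ and the output of Algorithm~\ref{alg:svrg}.

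\begin{lemma}\label{lem:common}
There are constants $\bar\sigma,\rho>0$ depending only on $K$, and an event $\cE$ determined by the data with $\Pr(\cE^c)\le Cn^{-10}$, such that the following hold.
\begin{itemize}
\item[(i)] On $\cE$, every $\theta\in\Theta_t$ satisfies $\|\theta\|\le\rho$ and $G_t(\theta)-G_t(\theta_t)\ge\frac{\bar\sigma}2\|\theta-\theta_t\|^2$. In case (b), the conclusions of Lemmas~\ref{lem:event} and~\ref{lem:growth} hold on $\cE$.
\item[(ii)] Let $\theta\in\Theta_t$ and $\theta'\in\Theta_{t'}$ be functions of the data and a seed, all independent of $z$. Then $\E\,\ell(\theta,z)^2\le C$ and
\[
\E\|\theta-\theta'\|^2+\E\big(\ell(\theta,z)-\ell(\theta',z)\big)^2\le C\,\E\big[\|\theta-\theta'\|^2\one_\cE\big]+Cn^{-3}.
\]
\item[(iii)] Suppose $p\le Kn$. Then $\max_i\|x_i\|^2\le Cn$ on $\cE$. If $u\in\Theta_t$ is independent of $(z_{t+1},\dots,z_{t'})$, then $\E[\|g_{t,t'}(u)\|^2\one_\cE]\le C(t'-t)/n$.
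\end{itemize}
\end{lemma}
\begin{proof}
Put $Y=K(1+\frac1n\sum_iy_i^2)$, so that $G_t(0)\le Y$ and $\E Y^8\le C$. Let $\cE$ be the intersection of the event $Y\le C$, the event of Lemma~\ref{lem:event} in case (b), and the event $\max_i\|x_i\|^2\le Cn$ if $p\le Kn$. The first and third events fail with probability at most $Ce^{-cn}$, by Bernstein's inequality and by a net of the unit sphere, respectively.

(i) Inequality \eqref{eq:growth} holds in case (a) too, with $\sigma=1/K$. Since $G_t\ge0$, the gap of any $\theta\in\Theta_t$ is at most $Y\le C$. So \eqref{eq:growth} gives $\|\theta-\theta_t\|\le\rho/2$ for a constant $\rho\ge2$. As $0\in\Theta_t$, we get $\|\theta\|\le\rho$. The growth bound follows with $\bar\sigma=2\sigma/\rho$.

(ii) For fixed $\theta$ and $\theta'$, Assumption~\ref{as:data} and Cauchy--Schwarz give
\[
\E_z\ell(\theta,z)^2\le C(1+\|\theta\|)^4,\qquad
\E_z\big(\ell(\theta,z)-\ell(\theta',z)\big)^2\le C(1+\|\theta\|+\|\theta'\|)^2\|\theta-\theta'\|^2 .
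\]
With (i), this bounds the contribution of $\cE$. Every $\theta\in\Theta_t$ satisfies $\Psi(\theta)\le Y$, and hence $\|\theta\|\le C\sqrt n\,Y$. In case (b) this uses $\|\theta\|\le\psi(\theta)$ and $\lambda\ge n^{-1/2}$, which follows from $H\ge r$. The contribution of $\cE^c$ to each expectation is therefore at most $Cn^2(\E Y^8)^{1/2}\Pr(\cE^c)^{1/2}\le Cn^{-3}$.

(iii) By (i), $\one_\cE\le\one\{\|u\|\le\rho\}$. For fixed $u$ with $\|u\|\le\rho$, inequality \eqref{eq:score} and Cauchy--Schwarz give $\E\ip{\zeta}{v}^2\le C$ for every unit $v$. Thus $\|\E\zeta\|\le C$ and $\E\|\zeta\|^2\le Cp$. Now apply \eqref{eq:gsecond} conditionally on $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsc}]
By Lemma~\ref{lem:common}(ii), it suffices to prove that for $t<t'$,
\begin{equation}\label{eq:param}
\E\big[\|\theta_t-\theta_{t'}\|^2\one_\cE\big]\le C\,\frac{t'-t}{n}.
\end{equation}
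In case (a), this follows from \eqref{eq:sc}, whose derivation used only convexity of $f$ and strong convexity of $\Psi$, and from Lemma~\ref{lem:common}(iii).

In case (b), work on $\cE$. By Lemma~\ref{lem:growth}, the difference $\Delta=\theta_t-\theta_{t'}$ has norm at most $1$ and rank less than $2m$, so it lies in $\cC$. Put $\xi_i=f'(\ip{x_i}{\theta_t},y_i)$. By \eqref{eq:growth}, \eqref{eq:add} and \eqref{eq:rsm},
\[
\frac\sigma2\|\Delta\|^2\le G_{t'}(\theta_t)-G_{t'}(\theta_{t'})\le\frac1n\sum_{i=t+1}^{t'}\xi_i\ip{x_i}{\Delta}
\le\Big(\frac\Lambda n\sum_{i=t+1}^{t'}\xi_i^2\Big)^{1/2}\|\Delta\| .
\]
For $i>t$, the point $z_i$ is independent of $\theta_t$. So \eqref{eq:score} gives $\E[\xi_i^2\one_\cE]\le\E[\xi_i^2\one\{\|\theta_t\|\le\rho\}]\le C$. This proves \eqref{eq:param}.
\end{proof}

\subsection{Warm-started SVRG}

We use the following bound for one epoch. Suppose that the components $\frac tnf_i$ are convex and $\Gamma$-smooth, that $\Psi$ is closed and convex, and that $\eta<1/(4\Gamma)$. Then, with the expectation over the sampled indices,
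\begin{equation}\label{eq:epoch}
2\eta(1-4\Gamma\eta)N\,\E\big[G_t(\bar w)-G_t(\theta_t)\big]\le\|\tilde\theta-\theta_t\|^2+8\Gamma\eta^2(N+1)\big[G_t(\tilde\theta)-G_t(\theta_t)\big].
\end{equation}
This is established in the proof of the main theorem of \citet{xz14}, before strong convexity is invoked. Curvature is thus needed only at the snapshot $\tilde\theta$, a fact that \citet[Lemma~6]{qu} use under RSC.

\begin{proof}[Proof of Theorem~\ref{thm:svrg}]
Consider one repetition. Its permuted data are i.i.d., and we define $\cE$ in terms of them. On $\cE$ the components are $\Gamma$-smooth for a fixed $\Gamma=Cn$. Take $\eta=1/(100\Gamma)$ and $N=\lceil2500\Gamma/\bar\sigma\rceil$. Every snapshot lies in $\Theta_t$. By \eqref{eq:epoch} and Lemma~\ref{lem:common}(i), on $\cE$ each epoch multiplies the expected gap by at most
\[
\frac{1}{\bar\sigma\eta(1-4\Gamma\eta)N}+\frac{4\Gamma\eta(N+1)}{(1-4\Gamma\eta)N}\le\frac1{24}+\frac1{12}=\frac18 .
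\]
An epoch takes $O(n)$ evaluations, and there are $MLQ$ epochs in all. This gives the stated costs.

(i) Let $\epsilon_l=G_{t_l}(h_l)-G_{t_l}(\theta_{t_l})$. We first bound the gap after the warm start at a level $l\ge2$, on $\cE$. Write $t=t_l$, $u=h_{l-1}$ and $g=g_{t_{l-1},t_l}(u)$. Let
\[
a=G_t(u)-G_t(\theta_t),\qquad b=\min\{a,\;G_t(0)-G_t(\theta_t)\},
\]
so that $b$ is the gap of the first snapshot. By \eqref{eq:add},
\[
a\le\epsilon_{l-1}+\|g\|\,\|u-\theta_t\| .
\]
Suppose $b>0$. By convexity, the point $\theta_t+\frac ba(u-\theta_t)$ has gap at most $b$, so it lies in $\Theta_t$. Hence $\frac ba\|u-\theta_t\|\le\sqrt{2b/\bar\sigma}$. Multiplying the last display by $b/a\le1$ gives
\[
b\le\epsilon_{l-1}+\|g\|\sqrt{2b/\bar\sigma}\le\epsilon_{l-1}+\frac b2+\frac{\|g\|^2}{\bar\sigma}.
\]
So $b\le2\epsilon_{l-1}+2\|g\|^2/\bar\sigma$, which also holds when $b=0$. The contraction and Lemma~\ref{lem:common}(iii) now give
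\[
\E[\epsilon_l\one_\cE]\le\frac14\E[\epsilon_{l-1}\one_\cE]+\frac{Ck_l}{n}.
\]
We have $\epsilon_1\le C$ on $\cE$, $k_1>n/4$, and $k_{l-1}=2k_l$. By induction, $\E[\epsilon_l\one_\cE]\le Ck_l/n$ with one constant for all $l$. By Lemma~\ref{lem:common}(i),
\[
\E\big[\|h_l-\theta_{t_l}\|^2\one_\cE\big]\le Ck_l/n .
\]
Combine this with \eqref{eq:param}, the triangle inequality and Lemma~\ref{lem:common}(ii). We obtain $\E\,d_l(z)^2\le Ck_l/n$ for all $l$, and
\[
\E\|h_L-\theta_n\|^2+\E\big(R(h_L)-R(\theta_n)\big)^2\le C/n .
\]
Each $h_l$ depends only on the first $t_l$ points and the sampled indices. So Lemma~\ref{lem:mart} gives $\E(\CV-R(\theta_n))^2\le CL/n$. The bound on $\E(\CV-\LO)^2$ follows from Lemma~\ref{lem:lo} and Theorem~\ref{thm:rsc}.

(ii) On $\cE$ each level starts with gap at most $C$, so $\E[\epsilon_l\one_\cE]\le C8^{-Q}\le Cn^{-3}$. Lemma~\ref{lem:common} gives
\[
\E\big(\ell(h_l,z)-\ell(\theta_{t_l},z)\big)^2\le Cn^{-3}.
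\]
The same holds with $z$ replaced by any $z_i$ with $i>t_l$, since that point is independent of the pair $(h_l,\theta_{t_l})$. By the triangle inequality, the output differs from the output with exact fits and the same permutations by at most $CLn^{-3/2}$ in root mean square. Theorems~\ref{thm:upper} and~\ref{thm:rsc} then give
\[
\E(\CV-\LO)^2\le\frac{CL}{nM}+\frac{CL^2}{n^3}.
\]
For $M\le n$ the first term dominates.
\end{proof}

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollaries~\ref{cor:lasso} and~\ref{cor:group}]
We may assume $K\ge4$. Both losses then satisfy Assumption~\ref{as:data} and $f''(u,y)\ge e^{-|u|}/K$. Since $\theta^*$ minimizes the risk, $\E f'(\ip{x}{\theta^*},y)x=0$.

The volumetric bound gives nets with $|\cN|\le\binom pr9^r$ for sparse vectors and $|\cN|\le\binom{n_g}r9^{qr}$ for group-sparse vectors. For matrices of rank at most $r$ there is a net with $|\cN|\le36^{(p_1+p_2+1)r}$ \citep[Lemma~3.1]{cp}. The stated conditions on $\lambda$ therefore imply Assumption~\ref{as:reg}(b). Theorems~\ref{thm:upper} and~\ref{thm:rsc}, with $M=\lceil8\beta^2L/\varepsilon^2\rceil$, give the number of fits.

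For the $\ell_1$ and group norms, a component gradient, a test loss and a proximal map each take time $O(p)$. The first time bound is Theorem~\ref{thm:svrg}(i). The second is Theorem~\ref{thm:svrg}(ii) with $M=L$, combined with Lemma~\ref{lem:lo}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2012)]{anw}
A.~Agarwal, S.~Negahban and M.~J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Annals of Statistics}, 2012.

\bibitem[Auddy et~al.(2024)]{auddy}
A.~Auddy, H.~Zou, K.~Rahnama Rad and A.~Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. \emph{AISTATS}, 2024.

\bibitem[Bellec(2023)]{bellec0}
P.~C. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. \emph{Information and Inference}, 2023.

\bibitem[Bellec(2025)]{bellec1}
P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. Preprint, 2025.

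\bibitem[Bellec(2026)]{bellec2}
P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.

\bibitem[Bickel et~al.(2009)]{brt}
P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 2009.

\bibitem[Blum et~al.(1999)]{blum}
A.~Blum, A.~Kalai and J.~Langford. Beating the hold-out: Bounds for $K$-fold and progressive cross-validation. \emph{COLT}, 1999.

\bibitem[Bousquet and Elisseeff(2002)]{be}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2002.

\bibitem[Bousquet et~al.(2020)]{bkz}
O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.

\bibitem[Burn(2025)]{burn}
R.~Burn. Evaluation and optimization of leave-one-out cross-validation for the Lasso. arXiv:2508.14368, 2025.

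\bibitem[Cand\`es and Plan(2011)]{cp}
E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 2011.

\bibitem[Daneshmand et~al.(2016)]{dlh}
H.~Daneshmand, A.~Lucchi and T.~Hofmann. Starting small: Learning with adaptive sample sizes. \emph{ICML}, 2016.

\bibitem[Giles(2008)]{giles}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.

\bibitem[Jia et~al.(2024)]{cram}
Z.~Jia, K.~Imai and M.~L. Li. The cram method for efficient simultaneous learning and evaluation. arXiv:2403.07031v1, 2024.

\bibitem[Johnson and Zhang(2013)]{jz}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

\bibitem[Joulani et~al.(2015)]{joulani}
P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari. Fast cross-validation for incremental learning. \emph{IJCAI}, 2015.

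\bibitem[Liaw et~al.(2017)]{lmpv}
C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, 2017.

\bibitem[Miolane and Montanari(2021)]{mm}
L.~Miolane and A.~Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. \emph{Annals of Statistics}, 2021.

\bibitem[Negahban et~al.(2012)]{nrwy}
S.~Negahban, P.~Ravikumar, M.~J. Wainwright and B.~Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statistical Science}, 2012.

\bibitem[Nobel et~al.(2024)]{nobel}
P.~Nobel, D.~LeJeune and E.~J. Cand\`es. RandALO: Out-of-sample risk estimation in no time flat. arXiv:2409.09781, 2024.

\bibitem[Qu et~al.(2016)]{qu}
C.~Qu, Y.~Li and H.~Xu. Linear convergence of SVRG in statistical estimation. arXiv:1611.01957, 2016.

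\bibitem[Rahnama Rad and Maleki(2020)]{rm}
K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{Journal of the Royal Statistical Society B}, 2020.

\bibitem[Rahnama Rad et~al.(2020)]{rzm}
K.~Rahnama Rad, W.~Zhou and A.~Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. \emph{AISTATS}, 2020.

\bibitem[Stephenson and Broderick(2020)]{sb}
W.~Stephenson and T.~Broderick. Approximate cross-validation in high dimensions with guarantees. \emph{AISTATS}, 2020.

\bibitem[Stone(1974)]{stone}
M.~Stone. Cross-validatory choice and assessment of statistical predictions. \emph{Journal of the Royal Statistical Society B}, 1974.

\bibitem[Wu et~al.(2024)]{wu}
Y.-S. Wu, Y.~Zhang, B.-E. Ch\'erief-Abdellatif and Y.~Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. \emph{NeurIPS}, 2024.

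\bibitem[Xiao and Zhang(2013)]{xz13}
L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM Journal on Optimization}, 2013.

\bibitem[Xiao and Zhang(2014)]{xz14}
L.~Xiao and T.~Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM Journal on Optimization}, 2014.

\bibitem[Zou et~al.(2024)]{zou}
H.~Zou, A.~Auddy, K.~Rahnama Rad and A.~Maleki. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543, 2024.

\end{thebibliography}
\end{document}
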